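# A short proof of the fixed-basis limit theorems for spatio-temporal smoothing, under sharp design conditions

Claude

*Autonomous unpublished manuscript*

**Abstract:** We revisit the consistency and asymptotic normality theorems of Arnone, Sangalli and Vicini for spatio-temporal regression with differential regularization on a fixed basis. For each estimator, both properties are derived from one exact formula for the estimation error. The only limit theorem used in this derivation is Lévy's continuity theorem. Consistency is proved under the original hypotheses. Normality can fail under those hypotheses, read literally, as we show by example. We prove it for Gaussian errors, and for independent errors with uniformly integrable squares when no single observation keeps a non-negligible weight. For identically distributed non-Gaussian errors this design condition is also necessary. Thus, for identically distributed errors, the proof covers every case in which the original statements are true.

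**Key words:** penalized least squares; regression with partial differential equation regularization; infill asymptotics; characteristic functions

## 1 Introduction

This work concerns the large-sample behaviour of Spatio-Temporal regression with Partial Differential Equation regularization (ST-PDE), a method for smoothing space-time data with gaps. Arnone et al. (2022) state that, on a fixed basis and with suitably vanishing smoothing parameters, the estimators of the field and of the regression coefficients are consistent and asymptotically normal. Ferraccioli et al. (2022) treat purely spatial data, and De Sanctis et al. (2025) a model with random effects. Fixed-basis asymptotics for penalized splines appear earlier in Yu and Ruppert (2002).

For the field, the argument of Arnone et al. (2022) consists of three computations: a matrix Taylor expansion of the bias, another of the variance, and the construction of a pivot. The limit law of the pivot is not established there. For the coefficients, the argument also invokes independence between the field estimator and the errors, although the former is a function of the latter.

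The estimators are of ridge type, so a second literature is relevant. Exact bias and variance formulae go back to Hoerl and Kennard (1970). Knight and Fu (2000) obtain limit laws by combining a central limit theorem with the convergence of minimizers of random criteria. Montiel Olea et al. (2026) assume that the score is asymptotically normal and conclude by Slutsky's theorem. For ordinary least squares, the conditions on errors and leverages needed for normality were identified by Eicker (1963) and Huber (1973).

Our proof keeps only the pivot of Arnone et al. (2022), solved for the estimation error. This writes the scaled error as a weight matrix times the noise, plus a deterministic term. The Gram matrix of the weights gives both consistency and the limiting covariance, and one inequality between characteristic functions gives normality. The matrix expansions and the independence claim are no longer needed. Nor do we call on convergence of minimizers, or on the theorems of Lindeberg–Feller, Cramér–Wold or Slutsky.

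The ingredients are classical. The characteristic function estimate is the textbook one (Feller, 1971, Chapter XV), and the necessity argument follows Huber (1973). What we contribute is the shorter, complete argument and the exact design conditions for this model.

Section 2 fixes the notation, Section 3 states the results, and Section 4 discusses their scope. The proofs of both theorems are contained in Section S1 of the supplementary material. Sections S2 and S3 only examine the hypotheses, and are not used in those proofs.

## 2 Mathematical framework

### 2.1 Data and model

Number the observed space-time locations $(\mathbf p_k,t_k)$, $k=1,\dots,\nu$, whatever the pattern of missing data. Fix a basis of $d=NM$ functions, the products of $N$ linear finite elements in space and $M$ B-splines in time. Let $B$ be the $\nu\times d$ matrix of their values at the observed locations, and let $W$ be the $\nu\times q$ matrix of covariates, with rows $\mathbf w_k^\top$.

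As in the asymptotic analysis of Arnone et al. (2022), the true field lies in the span of the basis, with coefficient vector $\mathbf f$, so that
$$
\mathbf z=W\boldsymbol\beta+B\mathbf f+\boldsymbol\varepsilon .
$$
The errors $\varepsilon_k$ are independent, with mean zero and variance $\sigma^2\in(0,\infty)$. All statements are conditional on the design, which we treat as deterministic and which may change with $\nu$.

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\kappa(D)$ for the largest norm of a column of a matrix $D$. Thus $\kappa$ is a norm and $\kappa(ED)\le\|E\|\kappa(D)$. The basis functions are nonnegative and sum to one, whence
$$
\kappa(B^\top)\le 1,\qquad \|B\|\le\sqrt\nu. \tag{2.1}
$$

### 2.2 Discrete estimators

Suppose that $W$ has rank $q$ for large $\nu$, and let $Q=I-W(W^\top W)^{-1}W^\top$. Then $Q=Q^\top=Q^2$ and $QW=0$. Without covariates, $Q=I$.

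The penalty is $P_\nu=\lambda_{S,\nu}P_1+\lambda_{T,\nu}P_2$, where $P_1,P_2$ are fixed positive semidefinite matrices and $\lambda_{S,\nu},\lambda_{T,\nu}>0$. With $\lambda_\nu=\lambda_{S,\nu}+\lambda_{T,\nu}$, we have $\|P_\nu\|=O(\lambda_\nu)$. The ST-PDE estimators are
$$
\hat{\mathbf f}_\nu=(B^\top QB/\nu+P_\nu)^{-1}B^\top Q\mathbf z/\nu,
\qquad
\hat{\boldsymbol\beta}_\nu=(W^\top W)^{-1}W^\top(\mathbf z-B\hat{\mathbf f}_\nu).
$$

## 3 Asymptotic properties

The first assumption is that of Arnone et al. (2022).

**Assumption 1.** The matrix $A_\nu=(B^\top QB/\nu)^{-1}$ exists for large $\nu$ and converges to a nonsingular matrix $A$.

The second concerns only normality. It holds when the errors share one law, as they are taken to do in the supplement of that paper.

**Assumption 2.** The squared errors are uniformly integrable: $\sup_{k,\nu}\mathbb E[\varepsilon_k^2 1_{|\varepsilon_k|>K}]\to0$ as $K\to\infty$.

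For non-Gaussian errors, normality also requires a condition on the design, which is missing from the original statements. For the field it is
$$
\kappa(B^\top Q)=o(\sqrt\nu), \tag{3.1}
$$
and for the coefficients it is
$$
\kappa(W^\top)=\max_{k\le\nu}|\mathbf w_k|=o(\sqrt\nu). \tag{3.2}
$$
We first record that these conditions are automatic in the usual sampling schemes. Set $\Sigma_\nu=W^\top W/\nu$ and consider three properties:

- (a) the data accumulate, that is, for every $\nu$ the locations and covariates are the first $\nu$ terms of one fixed sequence;
- (b) the covariates are uniformly bounded;
- (c) $\Sigma_\nu$ converges to a nonsingular matrix $\Sigma$.

**Proposition 1.** *Without covariates, (3.1) always holds. With covariates, any two of (a), (b), (c) imply both (3.1) and (3.2).*

The two theorems are numbered as in Arnone et al. (2022).

**Theorem 1.** *Let Assumption 1 hold and let $\lambda_\nu\to0$.*

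*(i) $\mathbb E|\hat{\mathbf f}_\nu-\mathbf f|^2=O(\nu^{-1}+\lambda_\nu^2)$. In particular, $\hat{\mathbf f}_\nu$ is consistent.*

*(ii) Let also $\lambda_\nu=o(\nu^{-1/2})$. If the errors are Gaussian, or if Assumption 2 and (3.1) hold, then*
$$
\sqrt\nu(\hat{\mathbf f}_\nu-\mathbf f)\xrightarrow{d}\mathcal N_d(0,\sigma^2A). \tag{3.3}
$$

The asymptotic covariance given by Arnone et al. (2022) for the coefficients is $\sigma^2V_\nu$, where
$$
V_\nu=\Sigma^{-1}+\Sigma^{-1}C_\nu AC_\nu^\top\Sigma^{-1},\qquad C_\nu=W^\top B/\nu .
$$
This matrix depends on $\nu$ and is not assumed to converge, so we state the limit in standardized form.

**Theorem 2.** *Let Assumption 1 and (c) hold, and let $\lambda_\nu\to0$.*

*(i) $\mathbb E|\hat{\boldsymbol\beta}_\nu-\boldsymbol\beta|^2=O(\nu^{-1}+\lambda_\nu^2)$. In particular, $\hat{\boldsymbol\beta}_\nu$ is consistent.*

*(ii) Let also $\lambda_\nu=o(\nu^{-1/2})$. If the errors are Gaussian, or if Assumption 2 and (3.2) hold, then*
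$$
V_\nu^{-1/2}\sqrt\nu(\hat{\boldsymbol\beta}_\nu-\boldsymbol\beta)\xrightarrow{d}\mathcal N_q(0,\sigma^2I). \tag{3.4}
$$
*If in addition $V_\nu\to V$, then $\sqrt\nu(\hat{\boldsymbol\beta}_\nu-\boldsymbol\beta)\xrightarrow{d}\mathcal N_q(0,\sigma^2V)$.*

For identically distributed errors, the design conditions exclude only cases in which the conclusions are false.

**Proposition 2.** *Let Assumption 1 hold, let $\lambda_\nu=o(\nu^{-1/2})$, and let all the errors have one fixed non-Gaussian law. Then (3.3) implies (3.1). Under (c), (3.4) implies (3.2).*

All proofs are given in the supplementary material. Section S3 shows that (3.1) and (3.2) can indeed fail under the original hypotheses, and that Assumption 2 cannot be dropped.

## 4 Discussion and future research directions

For accumulating data with identically distributed errors, Proposition 1 shows that the original hypotheses of Theorem 2 suffice for both limit laws. Those of Theorem 1 suffice for the field when the covariates are bounded or absent. When the errors have different laws, Assumption 2 is a sufficient condition, and we do not claim that it is necessary for each individual design.

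The proofs use the differential operator only through a positive semidefinite penalty of size $O(\lambda_\nu)$, and the basis only through (2.1). They therefore apply to other quadratic penalties and other fixed bounded bases. They do not cover a basis that grows with $\nu$ or a true field outside its span. Those settings call for control of the approximation error, and a growing basis also for bounds on $A_\nu$ and $P_\nu$ as the mesh is refined.

# Supplementary material

## S1 Proofs of asymptotic results

We use Lévy's continuity theorem: random vectors converge in distribution to a law if their characteristic functions converge pointwise to the characteristic function of that law.

**Lemma 1.** *Let $D_\nu$ be deterministic matrices with $\nu$ columns such that $D_\nu D_\nu^\top\to V$, and let $\mathbf c_\nu\to0$ be deterministic vectors. If the errors are Gaussian, or if Assumption 2 holds and $\kappa(D_\nu)\to0$, then $D_\nu\boldsymbol\varepsilon+\mathbf c_\nu\xrightarrow{d}\mathcal N(0,\sigma^2V)$.*

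*Proof.* Set $\rho(s)=s^{-2}\sup_{k,\nu}|\mathbb Ee^{is\varepsilon_k}-e^{-\sigma^2s^2/2}|$ and $\rho(0)=0$. For Gaussian errors, $\rho\equiv0$. In general, compare both terms with $1-\sigma^2s^2/2$. The bounds $|e^{ix}-1-ix+x^2/2|\le\min(|x|^3,x^2)$ and $|e^{-y}-1+y|\le y^2$, $y\ge0$, give for every $K>0$
$$
\rho(s)\le\sigma^2K|s|+\sup_{k,\nu}\mathbb E[\varepsilon_k^21_{|\varepsilon_k|>K}]+\sigma^4s^2 .
$$
So under Assumption 2, $\rho(s)\to0$ as $s\to0$.

Fix $\mathbf u$ and put $\mathbf a=D_\nu^\top\mathbf u$. Then $|\mathbf a|^2\to\mathbf u^\top V\mathbf u$ and $|a_k|\le|\mathbf u|\kappa(D_\nu)$. By independence, and since $|\prod x_k-\prod y_k|\le\sum|x_k-y_k|$ in the closed unit disc,
$$
\big|\mathbb Ee^{i\mathbf a^\top\boldsymbol\varepsilon}-e^{-\sigma^2|\mathbf a|^2/2}\big|\le|\mathbf a|^2\max_k\rho(a_k)\longrightarrow0 .
$$
As $e^{i\mathbf u^\top\mathbf c_\nu}\to1$, Lévy's theorem gives the claim. □

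*Proof of Theorem 1.* Set $G_\nu=(A_\nu^{-1}+P_\nu)^{-1}$, which tends to $A$, and $F_\nu=G_\nu B^\top Q/\sqrt\nu$. From $QW=0$, $G_\nu A_\nu^{-1}=I-G_\nu P_\nu$ and $Q^2=Q$ we get
$$
\sqrt\nu(\hat{\mathbf f}_\nu-\mathbf f)=F_\nu\boldsymbol\varepsilon-\sqrt\nu\,G_\nu P_\nu\mathbf f,
\qquad
F_\nu F_\nu^\top=G_\nu A_\nu^{-1}G_\nu\longrightarrow A. \tag{S.1}
$$
The random term has mean square $\sigma^2\operatorname{tr}(F_\nu F_\nu^\top)=O(1)$, and the deterministic term is $O(\sqrt\nu\lambda_\nu)$. This proves (i). Condition (3.1) gives $\kappa(F_\nu)\to0$, so (ii) is Lemma 1 with $D_\nu=F_\nu$. □

*Proof of Theorem 2.* By (2.1), $\|C_\nu\|\le\|\Sigma_\nu\|^{1/2}$, so $C_\nu$ and $V_\nu$ are bounded. So is $V_\nu^{-1/2}$, because $V_\nu\succeq\Sigma^{-1}$. Substituting (S.1) in the definition of $\hat{\boldsymbol\beta}_\nu$ gives
$$
\sqrt\nu(\hat{\boldsymbol\beta}_\nu-\boldsymbol\beta)=U_\nu\boldsymbol\varepsilon+\sqrt\nu\,\Sigma_\nu^{-1}C_\nu G_\nu P_\nu\mathbf f,
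\qquad
U_\nu=\Sigma_\nu^{-1}\big(W^\top/\sqrt\nu-C_\nu F_\nu\big).
$$
Since $F_\nu W=0$, the cross terms vanish in
$$
U_\nu U_\nu^\top=\Sigma_\nu^{-1}+\Sigma_\nu^{-1}C_\nu F_\nu F_\nu^\top C_\nu^\top\Sigma_\nu^{-1}=V_\nu+o(1),
$$
and (i) follows as before. By (2.1) and the identity
$$
B^\top Q=B^\top-C_\nu^\top\Sigma_\nu^{-1}W^\top, \tag{S.2}
$$
condition (3.2) implies (3.1), and hence $\kappa(U_\nu)\to0$. So (ii) is Lemma 1 with $D_\nu=V_\nu^{-1/2}U_\nu$, or with $D_\nu=U_\nu$ when $V_\nu\to V$. □

## S2 Proofs concerning the design conditions

*Proof of Proposition 1.* Without covariates, (3.1) follows from (2.1).

Property (b) clearly gives (3.2). So do (a) and (c) together, because then
$$
|\mathbf w_\nu|^2/\nu=\operatorname{tr}\Sigma_\nu-(1-1/\nu)\operatorname{tr}\Sigma_{\nu-1}\to0,
$$
and therefore $\max_{k\le\nu}|\mathbf w_k|^2/\nu\to0$. Under (c), (3.2) implies (3.1) by (S.2).

It remains to derive (3.1) from (a) and (b). Write $W_\nu,B_\nu$ for the design matrices, and set $W_\nu^+=(W_\nu^\top W_\nu)^{-1}W_\nu^\top$ and $\tau_\nu=\operatorname{tr}[(W_\nu^\top W_\nu)^{-1}]$. Since $\Sigma_\nu^{-1}C_\nu=W_\nu^+B_\nu$, by (S.2) and (b) it suffices to prove $\|W_\nu^+B_\nu\|=o(\sqrt\nu)$.

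Fix $j$ such that $W_j$ has full rank. For $\nu\ge j$, let $E$ be $W_j^+$ followed by $\nu-j$ zero columns. Then $EW_\nu=I$, and the computation familiar from the Gauss–Markov theorem gives
$$
\|W_\nu^+-E\|^2\le\operatorname{tr}\big[(W_\nu^+-E)(W_\nu^+-E)^\top\big]=\tau_j-\tau_\nu .
$$
In particular $\tau_\nu$ decreases to a limit $\tau\ge0$. As $EB_\nu=W_j^+B_j$ does not depend on $\nu$, (2.1) yields
$$
\limsup_\nu\|W_\nu^+B_\nu\|/\sqrt\nu\le(\tau_j-\tau)^{1/2}.
$$
Now let $j\to\infty$. □

*Proof of Proposition 2.* We use the theorem of Cramér (1936): if a sum of two independent real random variables is normal, then so is each summand, constants being counted as normal.

Suppose that $D_\nu D_\nu^\top$ is bounded, $\mathbf c_\nu\to0$, and $D_\nu\boldsymbol\varepsilon+\mathbf c_\nu$ has a normal limit. We claim that $\kappa(D_\nu)\to0$. Otherwise, along a subsequence, a fixed coordinate of this vector has the form $a_\nu\varepsilon_{k_\nu}+R_\nu$, where $a_\nu\to a\ne0$ and $R_\nu$ is independent of $\varepsilon_{k_\nu}$. The $R_\nu$ have bounded second moments, so they converge in law along a further subsequence. The normal limit is then the law of $a\varepsilon_1+R$, with independent summands. By Cramér's theorem $\varepsilon_1$ is normal, a contradiction.

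If (3.3) holds, the claim gives $\kappa(F_\nu)\to0$. Since $B^\top Q/\sqrt\nu=G_\nu^{-1}F_\nu$ and $G_\nu^{-1}\to A^{-1}$, (3.1) follows.

If (c) and (3.4) hold, the claim gives $\kappa(V_\nu^{-1/2}U_\nu)\to0$, so $\kappa(U_\nu)\to0$. By (S.2),
$$
\sqrt\nu\,U_\nu=\big(\Sigma_\nu^{-1}+\Sigma_\nu^{-1}C_\nu G_\nu C_\nu^\top\Sigma_\nu^{-1}\big)W^\top-\Sigma_\nu^{-1}C_\nu G_\nu B^\top .
$$
The matrix in parentheses dominates $\Sigma_\nu^{-1}$, so its inverse is bounded. The last term has bounded columns by (2.1). Hence $\kappa(W^\top)=O(\sqrt\nu\,\kappa(U_\nu)+1)=o(\sqrt\nu)$. □

## S3 Counterexamples

Throughout, $\lambda_\nu=o(\nu^{-1/2})$. Since the basis functions are linearly independent, there are $d$ locations whose collocation matrix $B_0$ is invertible. Visit these locations cyclically. Then
$$
B^\top B/\nu\to\Gamma=B_0^\top B_0/d,\qquad B^\top\mathbf 1/\nu\to\boldsymbol\mu=B_0^\top\mathbf 1/d\neq0 .
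$$
By the Cauchy–Schwarz inequality $\boldsymbol\mu\boldsymbol\mu^\top\preceq\Gamma$, so $\Gamma-\theta\boldsymbol\mu\boldsymbol\mu^\top$ is positive definite for $0\le\theta<1$. If distinct locations are wanted, move the $k$-th by an amount tending to zero with $k$. This changes $B$ by $o(\sqrt\nu)$ in norm and affects none of the conclusions.

### S3.1 Errors with different laws

Take no covariates, so that Assumption 1 and (3.1) hold. Let $\varepsilon_k=\pm2^k\sigma$ with probability $4^{-k}/2$ each, and $\varepsilon_k=0$ otherwise. These errors have mean zero and variance $\sigma^2$. By the Borel–Cantelli lemma, almost surely only finitely many are nonzero. Since $\kappa(F_\nu)\to0$, (S.1) gives $\sqrt\nu(\hat{\mathbf f}_\nu-\mathbf f)\to0$ almost surely, and (3.3) fails.

### S3.2 One influential observation

Take $q=1$, $w_1=1+\sqrt\nu$, and $w_k=1$ for $k\ge2$. Then
$$
\Sigma_\nu\to2,\qquad C_\nu\to\boldsymbol\mu^\top,\qquad A_\nu^{-1}\to\Gamma-\boldsymbol\mu\boldsymbol\mu^\top/2,
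$$
so Assumption 1 and (c) hold. Condition (3.2) fails. So does (3.1), because by (S.2) the first column of $B^\top Q/\sqrt\nu$ tends to $-\boldsymbol\mu/2$. By Proposition 2, both (3.3) and (3.4) fail for every common non-Gaussian error law.

Dividing $W$ by $\sqrt\nu$ leaves $Q$ unchanged, so (3.3) can also fail under Assumption 1 and (b).

### S3.3 Accumulating data

Finally, (3.3) can fail under Assumption 1 and (a). Form a sequence $x_1,x_2,\dots$ in stages $j=1,2,\dots$. Stage $j$ lists $2^j$ and $-2^j$, then $4^j$ terms equal to $1$, then $4^j$ terms equal to $-1$. Put
$$
s_g=\sum_{i\le g}x_i,\qquad v_g=\sum_{i\le g}x_i^2,\qquad r_g=s_g^2/v_g,\qquad r_0=0 .
$$

We have $-3\le r_g-r_{g-1}\le1$. The upper bound follows from the Cauchy–Schwarz inequality. For the lower bound, the first two terms of a stage take $r$ from $0$ to at most $1$ and back to $0$. A term $\pm1$ lowers $r=s^2/v$ by at most $s^2/(v(v+1))+2s/(v+1)\le3$, because $0\le s\le v$. Consequently
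$$
n_g=1-\lfloor r_g\rfloor+\lfloor r_{g-1}\rfloor\in\{0,\dots,4\},
$$
and $n_1+\dots+n_g=g-\lfloor r_g\rfloor$. This sum is positive for $g\ge2$, since $r_2=0$.

Take $q=2$ and split the observations into groups of five cycles. In group $g$, use the covariates $(x_g,0)$ on the first cycle, $(0,1)$ on the next $n_g$ cycles, and $(0,0)$ on the rest. The two columns of $W$ are orthogonal, and for $\nu=5dg$, $g\ge2$,
$$
\frac{B^\top(I-Q)B}{\nu}=\frac{r_g+g-\lfloor r_g\rfloor}{5g}\,\boldsymbol\mu\boldsymbol\mu^\top\longrightarrow\frac{\boldsymbol\mu\boldsymbol\mu^\top}{5}.
$$
For each $\mathbf u$, the quantity $\mathbf u^\top B^\top QB\mathbf u=\min_{\boldsymbol\gamma}|B\mathbf u-W\boldsymbol\gamma|^2$ is nondecreasing in $\nu$. Hence $A_\nu^{-1}\to\Gamma-\boldsymbol\mu\boldsymbol\mu^\top/5$ along all $\nu$, and Assumption 1 holds.

Now let $g$ index the last term equal to $1$ in stage $j$. Then $s_g=4^j$ and $g\le v_g\le6\cdot4^j$, so $\nu=5dg$ satisfies $\sqrt\nu\le2^j\sqrt{30d}$. By (S.2), the column of $B^\top Q$ at an observation with covariates $(2^j,0)$ has norm at least
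$$
2^j|\boldsymbol\mu|s_g/v_g-1\ge2^j|\boldsymbol\mu|/6-1 .
$$
Thus (3.1) fails, and by Proposition 2 so does (3.3), for every common non-Gaussian error law.
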